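# HOW MANY DEMAND VALUES DOES AN INVENTORY MODEL NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $n$-period inventory model with a setup cost, linear holding and back order costs, and i.i.d. demands. Müller bounded the effect of changing the demand distribution by $O(n^2)$ times the Kantorovich distance. We replace this distance by the stop-loss metric, find the best constant, and show that no integral probability metric does essentially better. If an undiscounted model with demands in $[0,1]$ is discretized with $M\ge3$ atoms, such metric bounds cannot guarantee an error below the order $n^2/M^2$. We prove that the true worst case order is $n/M^2$, and that one discretization achieves it for all horizons, costs and initial states. For optimal stopping of a random walk with steps in $[0,1]$ and convex 1-Lipschitz rewards, the same discretization has error $O(1/M^2)$, uniformly in the horizon.

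Key words. Inventory control, discretization, stop-loss metric, moment matching, optimal stopping.

AMS subject classification. Primary: 90C31, 90C40; Secondary: 60E15, 60G40, 90B05.

## 1 Introduction.

To solve a stochastic inventory problem numerically, one usually replaces the demand distribution by a distribution with few atoms. Müller (1997) gave a general method for estimating the resulting error. One chooses an integral probability metric suited to the value functions and adds up the errors of the single periods. For Scarf's model with $n$ undiscounted periods, he obtained a bound of order $n^2$ times the Kantorovich distance. With $M$ atoms and demands in $[0,1]$ this gives the order $n^2/M$. We determine how far this can be improved.

First we find the limit of the method. The weaker stop-loss metric suffices, and we compute its best constant for every choice of positive costs. Conversely, every integral probability metric that bounds the error is at least of order $n^2$ times the stop-loss metric (Theorem 5.2). Thus the method reaches $n^2/M^2$ and stops there.

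The true error is smaller by a factor $n$. Every distribution on $[0,1]$ has an approximation with at most $M$ atoms, $M\ge3$, whose error is at most $C\gamma n/M^2$ (Theorem 5.3). Here $\gamma$ is the sum of the holding and back order cost rates, and $C$ is an absolute constant. The approximation depends neither on the horizon nor on the costs, and no density is assumed. The order $n/M^2$ is optimal (Theorem 5.4). These results concern optimal values. We do not claim the same bound for the loss from using the optimal policy of the discretized model.

The main difficulty is that the value functions have kinks whose size can grow with the horizon. We show that a suitable discretization pays for such a kink only once per order cycle. The same argument gives a horizon-free error $O(1/M^2)$ for stopping a random walk with convex Lipschitz rewards (Theorem 5.5). In Müller's second example, search with recall, the best horizon-free order is only $1/M$ (Theorem 5.6).

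Müller's approach has been developed further by Hinderer (2005) and Bozkurt, Mahajan, Nayyar and Ouyang (2024), among others. Their bounds also accumulate one-step errors. Kern, Simroth and Zähle (2020) differentiate the value with respect to the transition law, and we use a derivative of this kind in Theorem 5.2. Second order errors for smooth integrands are familiar in quantization, see Pagès and Wilbertz (2009). Lamberton and Rogers (2000) compare stopping problems for random walks and Brownian motion with smooth rewards. We know of no earlier result with the rates of Theorems 5.3 and 5.5.

Several ingredients are classical. Local moment matching goes back to Gerber (1982), see also Courtois and Denuit (2007). Smoothing a supersolution is an idea of Krylov (2000), which we combine with Lindeberg's replacement method. Our adaptive bisection follows Birman and Solomyak (1967).

Section 2 introduces the models, and Section 3 collects the tools. Section 4 contains a comparison theorem and the construction of the discretization. In Section 5 we apply them and prove the lower bounds.

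## 2 The Decision Models.

The letter $C$ denotes absolute constants, which may change from line to line. For a finite signed measure $\nu$ we write
$$\nu f(x):=\int f(x-\xi)\,\nu(d\xi).$$
For a discount factor $\beta\in(0,1]$ let $\sigma_n:=\sum_{i=0}^{n-1}\beta^i$.

**Definition 2.1** *The **inventory model** has a setup cost $K>0$, cost rates $c_1,c_2>0$, and a demand distribution $P$ on $[0,\infty)$ with finite mean. Put $\gamma:=c_1+c_2$ and $c(x):=c_1x_++c_2(-x)_+$. The value functions are given by $V_0:=0$ and*
$$W_k:=c+\beta V_{k-1},\qquad G_k:=PW_k,\qquad V_k(x):=\min\{G_k(x),\,K+\inf_{y\ge x}G_k(y)\}.$$

This is the model of Müller (1997), Section 5A. Delivery is immediate and unmet demand is backlogged. We write $V_k^P$, $G_k^P$, etc. to display the distribution.

A function $f$ is $K$-convex if $f(tx+(1-t)y)\le tf(x)+(1-t)(f(y)+K)$ for $x\le y$ and $0\le t\le1$. The following result is due to Scarf (1960).

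**Theorem 2.2** *The functions $G_k$ and $V_k$ are continuous and $K$-convex. There are a global minimizer $S_k$ of $G_k$ and a number $s_k<S_k$ such that $V_k(x)=G_k(x\vee s_k)$. With $k$ periods to go, it is optimal to order up to $S_k$ if $x<s_k$ and not to order otherwise.*

**Definition 2.3** *A **convex stopping problem** is given by a step distribution $P$ on $[0,1]$ and convex 1-Lipschitz functions $g_0,\dots,g_n$. Its value is*
$$v^P(x):=\sup_{\rho\le n}E\,g_\rho(x-\xi_1-\dots-\xi_\rho),$$
*where the $\xi_i$ are i.i.d. with law $P$ and $\rho$ runs over the stopping times.*

Discounting and observation costs can be included in the $g_k$.

## 3 Stop-Loss Transforms and Exchanges.

For a finite signed measure $\nu$ with finite first moment let $\psi_\nu(t):=\int(\xi-t)_+\,\nu(d\xi)$. The stop-loss metric of Rachev and Rüschendorf (1990) is $d_{sl}(P,Q):=\sup|\psi_{P-Q}|$.

Let $f$ be a difference of convex Lipschitz functions, so that $f''$ is a finite signed measure. If $\nu(\mathbb R)=0$, Fubini's theorem gives
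$$\nu f(y)=-f'(\infty)\int\xi\,\nu(d\xi)+\int\psi_\nu(y-x)\,f''(dx).\tag{3.1}$$
If $\nu$ has mass and mean zero and is concentrated on an interval, then $\psi_\nu$ vanishes outside that interval.

For lower bounds we use the following consequence of taking a second difference. If $f''\ge a$ on an interval of length $h$, then on this interval
$$\sup|f-g|\ge ah^2/16\quad\text{for every affine }g.\tag{3.2}$$

For $d>0$, independent $\xi,\xi'$ with law $P\ne\delta_0$, and a function $\psi$, define
$$T_P(d):=\frac{d}{E(\xi\wedge d)},\qquad \tau_P(d):=E\Big(\frac{(\xi-\xi')^2}{d^2}\wedge1\Big),\qquad \|\psi\|_d:=\sum_{i\in\mathbb Z}\ \sup_{[id,(i+1)d)}|\psi|.$$
Let $Y_k$ be a sum of $k$ i.i.d. variables with law $P$. The concentration inequality of Esseen (1968) states that $Y_k$ lies in any given interval of length $d$ with probability at most $C(k\tau_P(d))^{-1/2}$. Hence, for all $y$ and $k\ge0$,
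$$E|\psi(y-Y_k)|\le C\|\psi\|_d\min\{1,((k+1)\tau_P(d))^{-1/2}\}.\tag{3.3}$$

We shall discretize a distribution by finitely many steps of the following kind.

**Definition 3.1** *Let $P=R+\sum_iP_i$ and $Q=R+\sum_iQ_i$ be probability measures on $[0,1]$, written as finite sums of nonnegative measures. Assume that $P_i$ and $Q_i$ have the same moments of orders $0,\dots,5$ and are concentrated on a cell $I_i$. The cells are disjoint intervals of a common length $\ell$, contained in an interval $I$ of length $d$. Let $p:=\sum_iP_i(\mathbb R)>0$ and $m:=\max_iP_i(\mathbb R)$.*

*We say that $P$ and $Q$ differ by an **exchange** in either of the following cases.*

*(A) A number $\tau$ with $p\le\tau\le\tau_P(d)\wedge\tau_Q(d)$ is given. We then put $\theta:=1$.*

*(B) The only cell is $I$, and $P_1/p$ has variance $\theta d^2>0$. We then put $\tau:=p\theta$.*

*The **weight** of the exchange is $w:=m\ell\sqrt{\theta/(p\tau)}$.*

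The definition is symmetric in $P$ and $Q$. We always have $\theta\le1$, and in case (B) the weight is $d$.

**Lemma 3.2** *For every exchange the following holds.*

*a) $p\theta\le\tau\le\tau_P(d)\wedge\tau_Q(d)$ and $\tau\le2/T_P(d)$.*

*b) $\psi_{P-Q}$ vanishes outside $I$, and $|\psi_{P-Q}|\le2w/T_P(d)$.*

*c) $1/T_Q(x)\le2/T_P(x)$ for $x\ge d$.*

Proof. a) In case (B) fix $z$, and let $z'$ be the nearest point in the closure of $I$. For $\xi\in I$ we have $|\xi-z|\wedge d\ge|\xi-z'|$. Hence $\int((\xi-z)^2\wedge d^2)\,P(d\xi)\ge p\theta d^2$, and likewise for $Q$. The last assertion follows from $|\xi-\xi'|\wedge d\le\xi\wedge d+\xi'\wedge d$.

b) Each $\psi_{P_i-Q_i}$ vanishes outside $I_i$ and is bounded by $m\ell$. In case (A) we have $m\ell=w\sqrt{p\tau}\le w\tau$, and a) applies. In case (B) let $a$ be the left end of $I\cap[0,1]$. For $t\ge a$ both $\psi_{P_1}(t)$ and $\psi_{Q_1}(t)$ lie between $0$ and
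$$\int(\xi-a)\,dP_1\le\int(\xi\wedge d)\,dP=w/T_P(d).$$

c) A cell contained in $[x,\infty)$ contributes equally to $\int(\xi\wedge x)\,dP$ and $\int(\xi\wedge x)\,dQ$. On any other cell $\xi\le2x$, so that $\int(\xi\wedge x)\,dQ_i\le\int\xi\,dP_i\le2\int(\xi\wedge x)\,dP_i$. □

## 4 Main results.

Fix an exchange. Let $(\xi_k,\epsilon_k)$ be i.i.d. pairs with
$$\Pr(\xi_k\in\cdot\,,\epsilon_k=0)=R,\qquad \Pr(\xi_k\in\cdot\,,\epsilon_k=1)=\sum_iQ_i.$$
Thus $\xi_k$ has law $Q$. Stopping times refer to the filtration of these pairs. Put
$$X_k:=x-\xi_1-\dots-\xi_k,\qquad N_k:=\epsilon_1+\dots+\epsilon_k,$$
and define the radii $\lambda_0:=0$ and $\lambda_j:=\ell(1+\theta j)^{1/6}$ for $j\ge1$.

The first theorem says that a convex supersolution for $P$ is almost one for $Q$. The total error does not depend on the horizon.

**Theorem 4.1** *Let $f_0,\dots,f_n$ and $r_0,\dots,r_{n-1}$ be convex Lipschitz functions with $e_k:=f_k-r_k-Pf_{k+1}\ge0$. Let $\rho\le n$ be a stopping time. Let $Z$ be a fixed interval that contains the closed $\lambda_{N_k+1}$-neighbourhood of $X_k-I$ whenever $k<\rho$. If $f_k''(Z)\le\Lambda$ for $1\le k\le n$, then*
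$$E\Big[\sum_{k<\rho}r_k(X_k)+f_\rho(X_\rho)\Big]-f_0(x)=E\sum_{k<\rho}\big((Q-P)f_{k+1}-e_k\big)(X_k)\le C\Lambda w.$$

Proof. The equality follows by telescoping. For the inequality we smooth $f_k$ at the random radius $\lambda_{N_k}$.

*Step 1: smoothing.* Fix a random variable $\eta$ with a symmetric $C^\infty$ density supported in $[-1,1]$. Let $\varphi_j$ be the law of $\lambda_j\eta$, and put
$$u_k:=\varphi_{N_k}f_k(X_k),\qquad \nu_j:=\sum_i(Q_i*\varphi_{j+1}-P_i*\varphi_j),\qquad\psi_j:=\psi_{\nu_j}.$$
Given the first $k$ pairs, with $N_k=j$, the expectation of $u_{k+1}$ is $(\varphi_jPf_{k+1}+\nu_jf_{k+1})(X_k)$. By assumption and Jensen's inequality,
$$\varphi_jPf_{k+1}\le\varphi_jf_k-\varphi_jr_k\le\varphi_jf_k-r_k.$$
Moreover $u_0=f_0(x)$ and $u_\rho\ge f_\rho(X_\rho)$. The quantity to be estimated is therefore at most $E\sum_{k<\rho}\nu_{N_k}f_{k+1}(X_k)$.

The measure $\nu_j$ has mass and mean zero, and it is concentrated within distance $\lambda_{j+1}$ of $I$. By (3.1) and the assumption on $Z$, the last expectation is at most
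$$\sum_{k<n}\int_ZE|\psi_{N_k}(X_k-y)|\,f_{k+1}''(dy)\ \le\ \Lambda\sum_{k\ge0}\sup_yE|\psi_{N_k}(X_k-y)|.\tag{4.1}$$

*Step 2: the size of $\psi_j$.* Let $h_\lambda(t):=E(t+\lambda\eta)_+$. Then $|h_\lambda-h_{\lambda'}|\le|\lambda-\lambda'|$, and $|h_\lambda^{(6)}|\le C\lambda^{-5}$ for $\lambda>0$. The cell $I_i$ contributes
$$\int(h_{\lambda_{j+1}}-h_{\lambda_j})(\xi-t)\,Q_i(d\xi)+\int h_{\lambda_j}(\xi-t)\,(Q_i-P_i)(d\xi)\tag{4.2}$$
to $\psi_j(t)$.

Let $j\ge1$. The first term has absolute value at most $m(\lambda_{j+1}-\lambda_j)\le\theta m\ell^6\lambda_j^{-5}$. In the second term we use a Taylor expansion around the common barycentre $x_i$ of $P_i$ and $Q_i$. The terms of degree at most five cancel, and
$$\int|\xi-x_i|^6\,d(P_i+Q_i)\le2\ell^4\int(\xi-x_i)^2\,dP_i\le2\theta m\ell^6.$$
So (4.2) is bounded by $C\theta m\ell^6\lambda_j^{-5}$ in absolute value.

The contribution (4.2) vanishes unless $t$ is within $\lambda_{j+1}\le2\lambda_j$ of $I_i$. For a given $t$ this leaves at most $C(\lambda_j\wedge d)/\ell$ cells. Consequently, for $\lambda\ge\ell$, all $\psi_j$ with $\lambda\le\lambda_j<2\lambda$ are bounded by $C\theta m\ell^5\lambda^{-5}(\lambda\wedge d)$ and vanish outside the $4\lambda$-neighbourhood of $I$. This neighbourhood meets at most $C(\lambda\vee d)/d$ of the intervals defining $\|\cdot\|_d$. These functions therefore have a common majorant of norm at most $C\theta m\ell^5\lambda^{-4}$.

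For $j=0$ the contribution (4.2) is at most $3m\ell$ in absolute value, and the same count gives $\|\psi_0\|_d\le Cm\ell$.

Put $\chi_j:=\sup_{i\ge j}|\psi_i|$. Summing over dyadic ranges of the radius, we obtain
$$\|\chi_j\|_d\le Cm\ell\big[1_{\{j=0\}}+\theta(1+\theta j)^{-2/3}\big].\tag{4.3}$$

*Step 3: summation over time.* Let $k':=\lceil k/2\rceil$. We have $|\psi_{N_k}|\le\chi_{N_{k'}}$, and the last $k-k'$ steps are independent of $(N_{k'},X_{k'})$. By (3.3) and Lemma 3.2 a),
$$E|\psi_{N_k}(X_k-y)|\le C\,E\|\chi_{N_{k'}}\|_d\,\min\{1,((k+1)\tau)^{-1/2}\}.$$
The variable $N_{k'}$ is binomial, so $E(1+N_{k'})^{-1}\le1/(p(k'+1))$. Since $1+\theta j\ge\theta(1+j)$, Jensen's inequality and (4.3) give
$$E\|\chi_{N_{k'}}\|_d\le Cm\ell\Big[(1-p)^{k'}+\theta\min\{1,(p\theta(k+1))^{-2/3}\}\Big].$$
Now $\int_0^\infty\min\{1,(at)^{-2/3}\}\,t^{-1/2}dt=8a^{-1/2}$. Hence the second term in the bracket contributes at most $Cm\ell\theta(p\theta\tau)^{-1/2}=Cw$ to the last sum in (4.1). In case (A) the first term is at most $C$ times the second. In case (B) it contributes at most $Cm\ell/p=Cw$. □

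The second theorem shows that exchanges of small total weight suffice to discretize an arbitrary distribution.

**Theorem 4.2** *Let $P$ be a probability measure on $[0,1]$ and let $M\ge3$. There is a finite sequence of exchanges, of total weight at most $C/M^2$, that leads from $P$ to a probability measure $P^{[M]}$ with at most $M$ atoms.*

Proof. By Gaussian quadrature, every finite measure on a bounded interval shares its moments of orders $0,\dots,5$ with a nonnegative measure on that interval having at most three atoms (Szegő (1975), Sections 3.3 and 3.4). We always choose $Q_i$ in this way. Atoms produced by one exchange are left alone by the later ones.

Let $z$ be a median of $P$ and let $u\ge0$ be an integer. We cover $[0,1]$ by the central interval $[z-2^{-4u},z+2^{-4u}]$ and the outer intervals
$$(z+d,z+2d],\qquad[z-2d,z-d),\qquad d=2^{-i},\quad1\le i\le4u.$$
The outer intervals are treated first. Let $I$ be one of them, with $\pi:=P(I)>0$. Every intermediate measure $P'$ gives mass $\pi$ to $I$ and mass at least $1/2$ to the closed half-line on the other side of $z$. Thus $\tau_{P'}(d)\ge\pi$, and we may use exchanges of type (A) inside $I$ with $\tau=\pi$.

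Put $b:=u-\lfloor i/4\rfloor$. We proceed in stages $j=0,\dots,b-1$. At the start of stage $j$, the untreated part $\mu$ of $P|_I$ has mass at most $\omega:=64^{-j}\pi$.

Let $q:=b-j$ and cut $I$ into $2^q$ equal intervals, which form generation $0$. Bisect an interval of generation $a$ whenever its $\mu$-mass exceeds $\omega2^{-q+a/2}$. Fewer than $2^{q-a/2}$ intervals of generation $a$ are bisected. So the process ends with at most $5\cdot2^q$ intervals.

Let $p_a$ be the total $\mu$-mass of the final intervals of generation $a$. If $p_a\ge\omega2^{-a/2}/256$, we replace the restrictions of $\mu$ to these intervals in one exchange. Its weight is at most
$$\frac{\omega2^{-q+a/2}\cdot d\,2^{-q-a}}{\sqrt{\pi\omega2^{-a/2}/256}}=16\,d\,4^{-b}\,2^{-j-a/4}.$$
The other generations have total mass at most $\omega/64$ and are passed to the next stage.

After the last stage, a mass $p\le64^{-b}\pi$ is left. If it is positive, we replace it using the single cell $I$, with weight $d\sqrt{p/\pi}\le d\,8^{-b}$. Altogether $I$ needs at most $10\cdot2^b$ cells, and its total weight is at most $Cd\,4^{-b}\le C4^{-u}2^{-i/2}$.

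Finally we treat the central interval by one exchange of type (B), of weight $2\cdot2^{-4u}$. This is omitted if its mass is zero or sits at one point.

Summing over $i$, we have used at most $500\cdot2^u$ atoms and a total weight of at most $C4^{-u}$. For $M\ge1000$ take the largest $u$ with $500\cdot2^u\le M$. For smaller $M$ take $u=0$, which needs only three atoms. □

**Remark:** The measure $P^{[M]}$ depends only on $P$ and $M$. Its construction uses a median of $P$ and moments of $P$ on intervals.

## 5 Applications.

### A. Inventory Control.

The functions $W_k$ need not be convex. We write them as differences of convex functions by putting
$$H_k:=\gamma\sum_{l=0}^{k-1}\beta^lP^{*l}(\cdot)_+,\qquad J_k:=H_k-W_k.$$
Since $c(x)=\gamma x_+-c_2x$, the value iteration gives
$$J_{k+1}(x)-c_2x-\beta PJ_k(x)=\beta(G_k-V_k)(x)\ge0.\tag{5.1}$$

**Lemma 5.1** *a) $H_k$ and $J_k$ are convex and Lipschitz.*

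*b) $W_k'(\infty)=c_1\sigma_k$, $H_k''(\mathbb R)=\gamma\sigma_k$ and $J_k''(\mathbb R)=c_2(\sigma_k-1)$.*

*c) If $P\ne\delta_0$ and $Z$ is an interval of length at most $x$, then*
$$H_k''(Z)\le2\gamma T_P(x),\qquad J_k''(Z)\le16\gamma T_P(x)+K/x.$$

Proof. a) Only the convexity of $J_k$ needs proof. The function $J_1$ is linear. Suppose $J_k$ is convex, so that $PH_k-G_k=PJ_k$ is convex. By Theorem 2.2, $PH_k-V_k$ equals $PJ_k$ on $[s_k,\infty)$. On $(-\infty,s_k]$ it is convex, because $V_k$ is constant there, and it dominates $PJ_k$. Its left derivative at $s_k$ is therefore at most that of $PJ_k$. Hence $PH_k-V_k$ is convex, and so is $J_{k+1}(x)=c_2x+\beta(PH_k-V_k)(x)$.

b) By induction and Theorem 2.2, the slopes of $W_k$ at $-\infty$ and $+\infty$ are $-c_2$ and $c_1\sigma_k$. Those of $H_k$ are $0$ and $\gamma\sigma_k$.

c) We have $H_k''\le\gamma\sum_{l\ge0}P^{*l}$. By the strong Markov property, $\sum_lP^{*l}(Z)$ is at most the expected number of demands needed to exceed $x$. Truncating the demands at $x$ can only increase this number, and then Wald's identity bounds it by $2T_P(x)$.

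For $z\in Z$ consider the second difference
$$f(z+2x)-2f(z)+f(z-2x)=\int(2x-|t-z|)_+\,f''(dt).$$
It is at least $xJ_k''(Z)$ for $J_k$ and at most $16x\gamma T_P(x)$ for $H_k$. For $W_k$ it is at least $-K$, by $K$-convexity. □

We can now say what integral probability metrics achieve. Put $a_n:=\sum_{k=1}^n\beta^{n-k}\sigma_k$, which is $n(n+1)/2$ for $\beta=1$. Müller's bound is $(c_1\vee c_2)a_n$ times the Kantorovich distance.

**Theorem 5.2** *Fix $K,c_1,c_2>0$, $\beta\in(0,1]$ and $n\ge1$.*

*a) For all demand distributions $P,Q$ on $[0,\infty)$ with finite mean,*
$$\sup|V_n^P-V_n^Q|\le(2\gamma a_n-c_2\sigma_n)\,d_{sl}(P,Q).$$
*The constant cannot be decreased.*

*b) Let $\mathfrak F$ be a class of bounded measurable functions on $[0,1]$, and let $d_{\mathfrak F}(P,Q):=\sup_{f\in\mathfrak F}|\int f\,d(P-Q)|$. If $\sup|V_n^P-V_n^Q|\le d_{\mathfrak F}(P,Q)$ for all $P,Q$ on $[0,1]$, then for all such $P,Q$*
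$$d_{\mathfrak F}(P,Q)\ge\tfrac12c_1a_n\,d_{sl}(P,Q).$$

Proof. The difference of the means is $\psi_{P-Q}(0)$. So (3.1) and Lemma 5.1 b) give
$$|(P-Q)W_k^P|\le(2\gamma\sigma_k-c_2)\,d_{sl}(P,Q).$$
Since $G_k^P-G_k^Q=(P-Q)W_k^P+\beta Q(V_{k-1}^P-V_{k-1}^Q)$, the inequality in a) follows by induction.

For the lower bounds we differentiate at $\delta_0$, whose functions we mark by a superscript $0$. We have $V_k^0(x)=\sigma_kc(x)$ for $x\ge0$ and $V_k^0(x)=\sigma_kc(x)\wedge K$ for $x<0$. This follows by induction, because $\beta\ge1-1/\sigma_k$ implies $c+\beta K\ge\sigma_kc\wedge K$. Hence
$$(W_k^0)''=\gamma\sigma_k\delta_0-c_2(\sigma_k-1)\delta_{-b_k},$$
where $b_1:=1$ and $b_k:=K/(c_2\sigma_{k-1})$ for $k\ge2$.

Let $A,B$ be demand distributions and $\psi:=\psi_{A-B}$. Put $P_\varepsilon:=(1-\varepsilon)\delta_0+\varepsilon A$ and $Q_\varepsilon:=(1-\varepsilon)\delta_0+\varepsilon B$. By the estimates above, $W_k^{P_\varepsilon}$ and $G_k^{P_\varepsilon}$ converge uniformly to $W_k^0$ as $\varepsilon\to0$. The limit is increasing on $[0,\infty)$ and $K>0$. So for small $\varepsilon$ no order is placed at $x>0$, and
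$$V_k^{P_\varepsilon}(x)=c(x)+\beta V_{k-1}^{P_\varepsilon}(x)+\varepsilon(A-\delta_0)W_k^0(x)+o(\varepsilon).$$
The same holds for $Q_\varepsilon$ with $B$ in place of $A$. By (3.1), $(V_n^{P_\varepsilon}-V_n^{Q_\varepsilon})(x)/\varepsilon$ converges to
$$\Phi(x):=\sum_{k=1}^n\beta^{n-k}\big[\gamma\sigma_k\psi(x)-c_1\sigma_k\psi(0)-c_2(\sigma_k-1)\psi(x+b_k)\big].$$

Fix $x>0$. Choose a continuous piecewise linear function with values in $[-1,1]$ that equals $1$ at $x$, equals $-1$ on $(-\infty,0]$ and at all $x+b_k$, and vanishes for large arguments. Its second derivative has mass zero and is concentrated on $[0,\infty)$. So a positive multiple of the function has the form $\psi_{A-B}$. For this pair $\Phi(x)=(2\gamma a_n-c_2\sigma_n)d_{sl}(A,B)$, which completes the proof of a).

In b) we have $d_{\mathfrak F}(P_\varepsilon,Q_\varepsilon)=\varepsilon D$ with $D:=d_{\mathfrak F}(A,B)$. Hence $|\Phi|\le D$ on $(0,\infty)$. Letting $x\to\infty$ gives $c_1a_n|\psi(0)|\le D$. Taking the supremum over $x>0$ then gives $\gamma a_n\sup|\psi|\le2D+c_2a_n\sup|\psi|$, as required. □

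**Remark:** Let $P$ be uniform on $[0,1]$ and let $Q$ have at most $M$ atoms. Then $\psi_Q$ is affine on a subinterval of length $1/(M+1)$, and (3.2) yields
$$d_{sl}(P,Q)\ge\frac1{16(M+1)^2}.\tag{5.2}$$
So for fixed costs and $\beta=1$, no bound as in b) can guarantee an error below the order $n^2/M^2$. The next theorem goes below this limit.

**Theorem 5.3** *Let $P$ be a distribution on $[0,1]$ and let $M\ge3$. Then for all $K,c_1,c_2>0$, $\beta\in(0,1]$ and $n\ge1$,*
$$\sup\big|V_n^P-V_n^{P^{[M]}}\big|\le C\gamma\sigma_n/M^2.$$

Proof. By Theorem 4.2 and symmetry, it suffices to prove $V_n^P-V_n^Q\le C\gamma\sigma_nw$ when $P$ and $Q$ differ by one exchange. Functions without superscript belong to $P$.

*Step 1: reduction to the convex part.* Run the optimal policy of Theorem 2.2 for $Q$, with the pairs $(\xi_t,\epsilon_t)$ of Section 4. Let $x_t$ and $y_t$ be the stock before and after ordering in period $t$, so that $x_{t+1}=y_t-\xi_{t+1}$. Let $o_t$ be the indicator of an order. Telescoping gives
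$$V_n^Q(x_0)-V_n(x_0)=E\sum_{t<n}\beta^t\big[Ko_t+QW_{n-t}(y_t)-V_{n-t}(x_t)\big].$$
The value iteration implies $V_k(x)\le K+V_k(y)$ for $x\le y$, and hence $V_k(x_t)\le Ko_t+V_k(y_t)$. By (3.1) and Lemmas 3.2 b) and 5.1 c), we have $|(P-Q)H_k|\le4\gamma w$. Therefore
$$V_n(x_0)-V_n^Q(x_0)\le4\gamma\sigma_nw+E\sum_{t<n}\beta^t\big[(Q-P)J_{n-t}-(G_{n-t}-V_{n-t})\big](y_t).\tag{5.3}$$
If $K\le\gamma d\,T_P(d)$, the same lemmas give $|(Q-P)J_k|\le34\gamma w$, and we are done. Otherwise there is, by continuity, a number $\Delta>d$ with
$$K=\gamma\Delta T,\qquad T:=T_P(\Delta).$$

*Step 2: blocks.* We divide time into consecutive blocks. A block starting at $t$ consists of the periods $t,\dots,t'-1$, where $t'>t$ is the first time at which
$$t'=n,\quad\text{or}\quad o_{t'}=1,\quad\text{or}\quad\sum_{t<i\le t'}(\xi_i\wedge\Delta)\ge\Delta,\quad\text{or}\quad\theta d\sum_{t<i\le t'}\epsilon_i\ge\Delta.$$
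Condition on the past at the start of a block. We apply Theorem 4.1 with $x=y_t$, $\rho=t'-t$,
$$f_k=\beta^{k-1}J_{n-t-k+1},\qquad r_k(y)=\beta^{k-1}c_2y.$$
By (5.1) we have $e_k=\beta^k(G_{n-t-k}-V_{n-t-k})\ge0$.

For $k<\rho$ the stock $y_{t+k}=X_k$ lies in $[y_t-\Delta,y_t]$, and $\lambda_{N_k+1}\le d(2+\Delta/d)^{1/6}\le2\Delta$. So $Z$ can be chosen of length $6\Delta$. By Lemma 5.1 b) and c) we may take $\Lambda=C\gamma(T\wedge\sigma_n)$. It follows that the expectation in (5.3) is at most
$$C\gamma w\,(T\wedge\sigma_n)\;E\sum_{t\text{ starts a block}}\beta^t.\tag{5.4}$$

*Step 3: counting blocks.* Since $\beta\le1$, the definition of the blocks shows that the last sum is at most
$$1+\sum_{t<n}\beta^to_t+\sum_{i=1}^{n-1}\beta^i\,\frac{\xi_i\wedge\Delta+\theta d\,\epsilon_i}{\Delta}.$$
By Lemma 3.2 c), $E(\xi_i\wedge\Delta)/\Delta\le2/T$. By Lemma 3.2 a),
$$\frac{p\theta d}{\Delta}\le\frac2\Delta\int(\xi\wedge d)\,dP\le\frac2T.$$
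Hence the sum over $i$ has expectation at most $4\sigma_n/T$.

It remains to count the orders. Let $y^*$ minimize $Qc$, and put $g:=Qc(y^*)$. Suppose the first order is placed with $k$ periods to go. After its setup cost is paid, the expected remaining cost is $\min G_k^Q$. This is at least $g\sigma_k+KO$, where $O$ is the expected discounted number of later orders.

For comparison, start at $y^*$ and return to $y^*$ whenever the demand since the last return reaches $\Delta$. The expected holding and back order cost of this policy is at most $g+\gamma\Delta$ per period. Its discounted number of orders is at most $\sum_{i=1}^{k-1}\beta^i(\xi_i\wedge\Delta)/\Delta$. Therefore
$$g\sigma_k+KO\le G_k^Q(y^*)\le\sigma_k(g+\gamma\Delta+2K/T)=\sigma_k(g+3K/T).$$
Thus $E\sum_{t<n}\beta^to_t\le1+3\sigma_n/T$. The expectation in (5.4) is at most $2+7\sigma_n/T$, and so (5.4) is at most $C\gamma\sigma_nw$. □

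**Remarks:** 1. For demands in $[0,D]$, scaling multiplies the bound by $D$.

2. For $\beta<1$, letting $n\to\infty$ gives the error $C\gamma/((1-\beta)M^2)$. Müller's bound gives the order $\gamma/((1-\beta)^2M)$.

Next we show that the order $n/M^2$ is optimal, even if the discretization may depend on the horizon and the costs.

**Theorem 5.4** *There is an absolute constant $\kappa>0$ with the following property. Let $\beta=1$ and $n,M\ge1$. Let $P:=(1-\frac1{2n})\delta_0+\frac1{2n}U$, where $U$ is uniform on $[3/4,1]$. Let $Q$ be any distribution on $[0,1]$ with at most $M$ atoms, and put $D:=\sup|V_n^P-V_n^Q|$. Then*

*a) $D\ge\kappa\gamma n/M^2$ if $K\ge c_2n^2$;*

*b) $D\ge\kappa c_1n/M^2-K-c_2$ for all $K>0$.*

Proof. Let $Y_l$ be the sum of $l$ demands and $F(x):=\frac1n\sum_{l=1}^nE(x-Y_l)_+$. We first show that
$$\varepsilon:=\sup_{[0,1]}|F^P-F^Q|\ge2\kappa/M^2.\tag{5.5}$$
We may assume $\varepsilon\le1/32$. On $[0,3/4]$ we have $F^P(x)=\alpha x$ with $\alpha\ge1/2$. On $(3/4,1)$,
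$$(F^P)''=\frac4n\sum_{l=1}^n\frac l{2n}\Big(1-\frac1{2n}\Big)^{l-1}\ge\frac12.$$

Sums of small atoms of $Q$ could produce many kinks in $F^Q$, so we show that these atoms are negligible. Under $Q$ put $q_l:=\Pr(Y_l\le1/8)$ and $b:=E(\xi;\xi\le1/2)$. From $F^Q(1/8)\ge1/32$ we get $\sum_{l=1}^nq_l\ge n/4$. Hence
$$\sum_llq_{l-1}\ge\sum_llq_l\ge\tfrac12\Big(\sum_lq_l\Big)^2\ge n^2/32.$$
The function $5(3/4-y)_+-6(5/8-y)_+$ is nonnegative on $[0,\infty)$ and equals $y$ on $[0,5/8]$. Also $5F^P(3/4)-6F^P(5/8)=0$. By exchangeability of the demands,
$$11\varepsilon\ge5F^Q(3/4)-6F^Q(5/8)\ge\frac1n\sum_lE(Y_l;Y_l\le5/8)\ge\frac bn\sum_llq_{l-1}\ge\frac{nb}{32}.$$

Let $Q'$ arise from $Q$ by moving all atoms in $[0,1/2]$ to $0$. Then $|F^Q-F^{Q'}|\le nb\le352\varepsilon$. Under $Q'$ any two nonzero demands add up to more than $1$. So $F^{Q'}$ is affine on a subinterval of $[3/4,1]$ of length $1/(4(M+1))$. Now (3.2) gives $353\varepsilon\ge1/(512(M+1)^2)$, which proves (5.5).

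a) From a stock $x\ge0$, the back order costs never exceed $c_2n^2$ in total, so it is optimal not to order. Thus $V_n(x)-V_n(0)=\gamma nF(x)-c_2nx$ for both distributions, and $\gamma n\varepsilon\le2D$.

b) For both distributions and $x\ge0$ we have
$$0\le V_n(x)-c_1nF(x)\le V_n(0).$$
The first inequality holds because the stock after $l$ periods is at least $x-Y_l$. For the second, let $x_l$ be the stock under an optimal policy started at $0$. Starting at $x$, one can follow the path $(x-Y_l)\vee x_l$ and order only when that policy does. Then use $c(y\vee y')\le c_1y_++c(y')$.

Returning to $0$ after each nonzero demand shows $V_n^P(0)\le(K+c_2)/2$. Hence
$$c_1n\varepsilon\le D+\max\{V_n^P(0),V_n^Q(0)\}\le2D+(K+c_2)/2,$$
and (5.5) gives the assertion. □

Part a) matches Theorem 5.3 for all $n$ and $M\ge3$. Part b) matches it in order for every fixed choice of costs, once $n/M^2$ is large.

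### B. Optimal Stopping.

For convex stopping problems the discretization error does not grow with the horizon.

**Theorem 5.5** *Let $P$ be a distribution on $[0,1]$, let $M\ge3$ and $Q:=P^{[M]}$. Every convex stopping problem satisfies $\sup|v^P-v^Q|\le C/M^2$. Moreover,*
$$\sup_{n\ge1}d_{sl}(P^{*n},Q^{*n})\le C/M^2.$$
*For uniform $P$, no distribution with at most $M$ atoms achieves a smaller order in either statement.*

Proof. First let $P$ and $Q$ differ by one exchange. Define $f_n:=g_n$ and $f_k:=g_k\vee Pf_{k+1}$. These functions are convex and 1-Lipschitz, and $f_0=v^P$. Apply Theorem 4.1 with $r_k=0$, $Z=\mathbb R$, $\Lambda=2$ and an optimal stopping time for $Q$. Since $g_k\le f_k$, we obtain $v^Q\le v^P+Cw$. Symmetry and Theorem 4.2 give the first assertion.

For $g_k(x):=(-x)_+-(n-k)$ it is optimal to stop at $n$, so that $v^P=\psi_{P^{*n}}$. This gives the second assertion. The last one follows from the case $n=1$ and (5.2). □

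**Remark:** If $P$ and $Q$ have equal means and different variances, the central limit theorem shows that $d_{sl}(P^{*n},Q^{*n})$ grows like $\sqrt n$. So replacing each cell by its conditional mean does not give Theorem 5.5.

Finally we consider search with recall, as in Müller (1997), Section 5B. With an observation cost $c_0\ge0$ and $\beta\in(0,1]$, the value functions are $U_0^P(x):=x$ and
$$U_{n+1}^P(x):=\max\Big\{x,\,-c_0+\beta\int U_n^P(x\vee\xi)\,P(d\xi)\Big\},\qquad x\in\mathbb R.$$
They are convex and 1-Lipschitz as well. However, the state is now a running maximum, and the analogue of Theorem 5.5 fails.

**Theorem 5.6** *Let $P$ range over all distributions on $[0,1]$, and $Q$ over those with at most $M$ atoms. Then*
$$\frac1{8M}\le\sup_P\ \inf_Q\ \sup_{n,x,c_0,\beta}|U_n^P(x)-U_n^Q(x)|\le\frac1{2M}.$$

Proof. Put $h:=1/(2M)$. For the upper bound let $Q$ be the image of $P$ under rounding to the midpoints of $M$ equal cells. By induction, $|x-x'|\le h$ implies $|U_n^P(x)-U_n^Q(x')|\le h$.

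For the lower bound take $c_0=0$ and $\beta=1$, so that $U_n(x)=E(x\vee\xi_1\vee\dots\vee\xi_n)$. Let $P$ give the point $j/M$ a mass proportional to $\varepsilon^j$, for $j=0,\dots,M$. With $n_j:=\lceil\varepsilon^{-j-1/2}\rceil$, the function $U_{n_j}^P$ converges uniformly to $x\vee(j/M)$ as $\varepsilon\to0$.

For any $Q$, one of the $M+1$ intervals $(j/M-h,j/M+h)$ contains no atom of $Q$, and $U_{n_j}^Q$ is affine there. On this interval every affine function has uniform distance at least $h/4$ from $x\vee(j/M)$. □
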